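# Boundary Null Controllability and Input-to-State Stabilization of Coupled Parabolic PDEs with a Rough Reaction Coefficient under Kalman-Type Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coupled parabolic equations with constant diagonal diffusion on a smooth bounded domain of any dimension, with fewer boundary inputs and outputs than equations. For constant coefficients, the Kalman rank condition is known to be insufficient for boundary null controllability. We prove that it becomes necessary and sufficient once a reaction coefficient $\lambda(t)$ that is uniformly rough is added to the actuated equations. Null controllability then holds in any time, from any open part of the boundary, and for any diffusivities. Roughness holds for Weierstrass functions of arbitrarily small amplitude and, in the sense of prevalence, for almost every $C^r$ function on a compact interval, with $r$ finite. For smooth couplings depending on space and time, a rank condition at one boundary point suffices under a stronger roughness assumption. Under these conditions and their duals, we construct a linear output feedback that uses a short preview of the coefficients. It has an arbitrarily small settling time and gives input-to-state stability in every spatial $L^p$-norm with respect to in-domain, Dirichlet boundary and measurement disturbances.

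## 1 Introduction

Boundary feedback design for a single parabolic equation is well developed, also in the presence of disturbances, whose effect is usually measured by input-to-state stability (ISS). Bi, Zheng and Zhu [1] treated $u_t=u_{xx}+\lambda(t)u+f$ with an actuator at one end and a sensor at the other. Building on the time-invariant backstepping kernels of [2], they obtained an observer-based controller that gives ISS in the sup-norm. An ODE–PDE system with coefficients analytic in time was treated in [3].

No differentiability of $\lambda$ is needed in [1], because the term $\lambda(t)u$ commutes with every spatial operator and can be removed by the factor $\exp\int\lambda$. It cannot be removed when the equation is coupled to others that do not contain it. This paper studies its effect in that situation.

With fewer inputs than equations, the first difficulty is controllability. Consider $u_t=D\Delta u+Au$, $u\in\mathbb R^n$, with an input matrix $B$, and let $\mu_k$ be the Dirichlet eigenvalues of $-\Delta$. For controls distributed in an open set, null controllability is equivalent to the Kalman condition [4]

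$$\operatorname{rank}\big[B,\ (A-\mu_kD)B,\ \dots,\ (A-\mu_kD)^{n-1}B\big]=n\quad\text{for all }k. \tag{1}$$

See [5] for a recent time-dependent criterion. For boundary controls, (1) is not sufficient. In one dimension, resonances between different modes must also be excluded [6, 7]. Distinct diffusivities can moreover produce a positive, or infinite, minimal control time [8]. In higher dimensions, the positive results known to us require a product domain [9] or the geometric control condition for waves [10]. Output feedback has been designed for one-dimensional time-invariant cascades [11]. It is suggested in [12], by analogy with switching controls [13], that time-dependent couplings might remove spectral degeneracies.

We show that a rough coefficient $\lambda(t)$ removes the resonances, the minimal time and the geometric restrictions together. The model case is

$$u_t=D\Delta u+Au+\lambda(t)BB^\top u,\qquad B=(I_m,0)^\top, \tag{2}$$

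in which the $m$ actuated equations carry the reaction term of [1]. The observed flux $P$ of the adjoint system satisfies $P_t=F+\lambda G$, where $F$ and $G$ are boundary traces that are smoother than $\lambda$. If $P$ is small, then $F$ and $G$ must be small separately. Repeating this argument recovers the fluxes that are not observed.

This separation is a variant of Norris's lemma [14], in the deterministic form of Hairer and Pillai [15]. Irregular time dependence was used to obtain *approximate* controllability of linearized equations in [16]. To reach exact null controllability, we combine it with the Kalman determinant technique of [4], a Carleman estimate [17, 18], and the telescoping argument of [19, 20]. The contributions are the following.

1. For rough $\lambda$, condition (1) is necessary and sufficient for boundary null controllability of (2), in any dimension, from any boundary patch and in any time $T$. The cost is at most $e^{c/T}$ for $T\le1$.
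2. For smooth couplings $A(x,t)$ and sufficiently rough $\lambda$, a rank condition at one point of the patch gives the same conclusion.
3. Under these conditions and their duals, a linear output feedback gives ISS in $L^p$, $1\le p\le\infty$, with any prescribed settling time. A variant steers small solutions of semilinear systems to zero.

Section 2 states the problem and the assumptions. Sections 3, 4 and 5 treat the state feedback, the observer and the output feedback, and each contains one main result. Section 6 gives examples, and Section 7 concludes.

*Notation.* We write $u[t]=u(\cdot,t)$, $\|\cdot\|_p$ for the norm of $L^p(\Omega;\mathbb R^n)$, and $(\cdot,\cdot)$ for the inner product of $L^2$. The pairs $(\mu_k,\varphi_k)$ are the eigenvalues and orthonormal eigenfunctions of the Dirichlet operator $-\Delta$. The outward normal derivative is $\partial_\nu$. A *patch* is a nonempty relatively open subset of $\partial\Omega$. The spaces $C^{r,\gamma}$ and $W^{2,1}_p$ are the usual Hölder and parabolic Sobolev spaces. The constants $c>0$ and $\theta\in(0,1)$ may change from line to line. They depend on the system, but not on the solution or the time interval.

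## 2 Problem Statement

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected open set with $C^\infty$ boundary. Let $\Gamma_a$ and $\Gamma_s$ be arbitrary patches. The plant is

$$
\begin{aligned}
u_t&=D\Delta u+\big(A(x,t)+\lambda(t)E\big)u+f &&\text{in }\Omega\times(0,\infty),\\
u&=BU+d &&\text{on }\partial\Omega\times(0,\infty),\\
y&=C\partial_\nu u+d_m &&\text{on }\Gamma_s\times(0,\infty),
\end{aligned}\tag{3}
$$

with $u[0]=u_0$. The state takes values in $\mathbb R^n$, and the input $U(x,t)$ vanishes outside $\Gamma_a$. The matrices $B,C,D,E$ are real and constant. Both $D$ and $E$ are diagonal, and $D$ has positive diagonal entries. The matrix $A$ is smooth and bounded together with each of its derivatives.

The disturbances $f,d,d_m$ are measurable and bounded on bounded time intervals. We denote by $\mathcal D(s,t)$ the sum of their sup-norms over the time interval $(s,t)$. The aim is to compute $U$ from $y$ so that, after a prescribed time, the state is bounded by the disturbances alone.

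**Definition 2.1.** Let $r\ge0$ be an integer and $\alpha\in(0,1)$. A function $\lambda\in W^{r,\infty}$ with primitive $X$ is *$(r,\alpha)$-rough* on an interval if, for some $c_0>0$,

$$\sup_J|X-q|\ge c_0|J|^{r+1+\alpha} \tag{4}$$

for every subinterval $J$ with $|J|\le1$ and every polynomial $q$ of degree at most $r+1$.

**Throughout Sections 2–5, $\lambda$ is $(r,\alpha)$-rough on $[0,\infty)$ for some $r$ and $\alpha$.** A statement about one time interval uses the assumptions only on that interval. Examples are given in Proposition 6.1.

For matrices $M$ and $H$ with $n$ rows, $M$ square, let $\mathsf K(M,H)$ be the matrix with blocks $WH$. Here $W$ runs over all products of at most $n-1$ factors from $\{M,E\}$, including the empty product. Its range is the smallest subspace that contains $\operatorname{Ran}H$ and is invariant under $M$ and $E$.

We call $H$ *compatible* if, for each eigenprojection $\Pi$ of $E$, either $\Pi H=0$ or $\operatorname{Ran}(\Pi H)=\operatorname{Ran}\Pi$.

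**Definition 2.2.** A pair $(M,H)$, with $M$ as smooth as $A$ and $H$ constant, is *admissible* on a patch $\Gamma$ if one of the following holds.

**(H1)** The matrix $M$ is constant, $H$ is compatible, and

$$\operatorname{rank}\mathsf K(M-\mu_kD,H)=n\quad\text{for all }k. \tag{5}$$

**(H2)** We have $r=0$ and $\alpha<1/2$. At some $x_0\in\Gamma$, the matrix $K=\mathsf K(ME-EM,H)$ satisfies $K(x_0,t)K(x_0,t)^\top\ge cI$ for all $t$.

If the diagonal entries of $E$ are distinct, every $H$ is compatible. If $B$ is compatible, so is $DB$, and the two generate the same $E$-invariant subspace. Thus (H1) means the same for $(A,B)$ and $(A,DB)$. In the model case (2), $B$ is compatible and every subspace containing $\operatorname{Ran}B$ is $E$-invariant. Hence (5) is exactly (1) in that case.

Solutions are defined by Duhamel's formula for $\partial_t-D\Delta$, with the boundary data entering through the Poisson integral. The maximum principle and Gronwall's inequality give

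$$\|u[t]\|_p\le c\Big(\|u[s]\|_p+\sup_{\Gamma_a\times(s,t)}|U|+\mathcal D(s,t)\Big),\qquad 0\le t-s\le1, \tag{6}$$

uniformly in $p\in[1,\infty]$.

Since $d$ is only bounded, the flux is understood weakly. Fix an integer $\ell>N/2+2$. For a patch $\Gamma$ and an open interval $I$, let $\mathcal V(\Gamma,I)$ be the closure of the vector-valued functions in $C_c^\infty(\Gamma\times I)$ in the norm of $H^\ell(\partial\Omega\times\mathbb R)$. This Hilbert space embeds in $C^2$. We denote the norm of its dual by $\|\cdot\|_{\Gamma,I}$; it is nondecreasing in $I$.

Extend a test function $\phi$ into $\Omega$ so that it is constant along normals near the boundary, using a fixed cutoff. In agreement with Green's formula, set

$$\langle D\partial_\nu u,\phi\rangle=-\iint_{\Omega\times I}\Big(u\cdot(\phi_t+D\Delta\phi)+\big((A+\lambda E)u+f\big)\cdot\phi\Big).$$

Then

$$\|\partial_\nu u\|_{\Gamma,I}\le c\big(\|u\|_{L^1(\Omega\times I)}+\|f\|_{L^1(\Omega\times I)}\big). \tag{7}$$

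## 3 State Feedback Control and Null Controllability

### 3.1 State Feedback Control Design

Both the controller and the observer come from one inequality for the homogeneous system

$$v_t=D\Delta v+(M^\top+\lambda E)v\quad\text{in }\Omega,\qquad v=0\quad\text{on }\partial\Omega. \tag{8}$$

**Proposition 3.1.** *Let $(M,H)$ be admissible on $\Gamma$. For all $s\ge0$ and $T\in(0,1]$, every solution of (8) with $v[s]\in L^2$ satisfies*

$$\|v[s+T]\|_2\le e^{c/T}\,\|H^\top\partial_\nu v\|_{\Gamma,(s,s+T)}. \tag{9}$$

We prove this in Section 3.3. It yields the first main result.

**Theorem 3.2.** *Let $\lambda$ be rough and $f=d=0$.*

*(i) Suppose that $(A,DB)$ is admissible on $\Gamma_a$. For each $I=(s,s+T)$ with $T\le1$, there is a linear operator $\mathcal K_I:L^2\to\mathcal V(\Gamma_a,I)$ of norm at most $e^{c/T}$ such that the input $U=\mathcal K_Iu[s]$ gives $u[s+T]=0$.*

*(ii) Suppose that $A$ is constant, $B$ is compatible, and (5) fails for $(A,B)$. Then some initial state cannot be steered to zero in any time by a bounded input.*

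*In particular, (2) is null controllable from $\Gamma_a$ in every positive time if (1) holds, and in no time otherwise.*

*Proof.* (i) Let $\psi$ solve $-\psi_t=D\Delta\psi+(A^\top+\lambda E)\psi$ with zero boundary values and $\psi[s+T]\in L^2$. Put $g_\psi=B^\top D\partial_\nu\psi$. Green's formula gives

$$(u[s+T],\psi[s+T])=(u[s],\psi[s])-\langle g_\psi,U\rangle$$

for smooth compactly supported $U$. By density, this holds for all $U\in\mathcal V(\Gamma_a,I)$.

Reversing time on $I$ preserves the assumptions and their constants. By (9), the map $g_\psi\mapsto\psi[s]$ is therefore well defined and has norm at most $e^{c/T}$. Extend it by continuity, and then by zero on the orthogonal complement, to $\mathcal V(\Gamma_a,I)'$. Let $\mathcal K_I$ be the adjoint of this extension. For $U=\mathcal K_Iu[s]$, the right-hand side above vanishes for every $\psi$.

(ii) The coefficient $u_k=\int_\Omega u\varphi_k$ satisfies

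$$\dot u_k=(A-\mu_kD+\lambda E)u_k-DB\int_{\partial\Omega}U\,\partial_\nu\varphi_k .$$

For some $k$, the range $\mathcal R$ of $\mathsf K(A-\mu_kD,DB)$ is a proper subspace. The class of $u_k$ in $\mathbb R^n/\mathcal R$ solves a homogeneous linear ODE. If it is nonzero initially, it never vanishes. ∎

### 3.2 Two Auxiliary Estimates

The first lemma is standard. It concerns the observation of *all* components of the flux.

**Lemma 3.3.** *Let $\Gamma$ be a patch, $T\le1$, and $Q$ a bounded matrix function. If $v\in W_2^{2,1}(\Omega\times(0,T))$ solves $v_t=D\Delta v+Qv$ with zero boundary values, then*

$$\|v[T]\|_2\le e^{c/T}\|\partial_\nu v\|_{L^2(\Gamma\times(0,T))},$$

*where $c$ depends only on $\Omega$, $\Gamma$, $D$ and $\sup|Q|$.*

*Proof.* Enlarge $\Omega$ across $\Gamma$ to a smooth connected domain $\widetilde\Omega$ with $\partial\Omega\setminus\Gamma\subset\partial\widetilde\Omega$. Choose a ball $\omega\Subset\widetilde\Omega\setminus\overline\Omega$, and extend $Q$ by zero.

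We use the following Carleman estimate [17, 18]. There is a positive function $\eta\in C^2(\overline{\widetilde\Omega})$ such that, for each $\kappa>0$ and some $c=c(\kappa)$,

$$\iint_{\widetilde\Omega\times(0,T)}\vartheta^3e^{-2\vartheta\eta}w^2\le c\iint_{\widetilde\Omega\times(0,T)}e^{-2\vartheta\eta}|w_t-\kappa\Delta w|^2+c\iint_{\omega\times(0,T)}\vartheta^3e^{-2\vartheta\eta}w^2 .$$

Here $\vartheta=\sigma/(t(T-t))$ with $\sigma\ge cT$, and $w\in W_2^{2,1}$ vanishes on $\partial\widetilde\Omega$. The case of general $\kappa$ follows from $\kappa=1$ by rescaling time.

Apply this to each component of a solution of $w_t=D\Delta w+Qw$ on $\widetilde\Omega$. Taking $\sigma/T$ to be a large constant absorbs the coupling. With the energy estimate, we obtain $\|w[T]\|_{L^2}\le e^{c/T}\|w\|_{L^2(\omega\times(0,T))}$.

By duality, there is $h$ with $\|h\|_{L^2}\le e^{c/T}\|v[T]\|_2$ for which the Dirichlet solution on $\widetilde\Omega$ of

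$$-\psi_t=D\Delta\psi+Q^\top\psi+\mathbf 1_\omega h,\qquad\psi[T]=\mathbf 1_\Omega v[T],$$

has $\psi[0]=0$. Green's formula on $\Omega$ gives $\|v[T]\|_2^2=\iint_{\Gamma\times(0,T)}D\partial_\nu v\cdot\psi$. The energy and trace estimates bound $\|\psi\|_{L^2(\Gamma\times(0,T))}$ by $e^{c/T}\|v[T]\|_2$. ∎

The second lemma is the only place where (4) is used.

**Lemma 3.4.** *Let $\gamma\in(\alpha,1]$, and let $I$ be a compact interval with $0<|I|\le1$. Suppose that $P$ is Lipschitz and that*

$$P'=F+\lambda G,\qquad\|F\|_{C^{r,\gamma}(I)}\le L,\qquad\|G\|_{C^{r,1}(I)}\le L.$$

*Then*

$$\sup_I|F|+\sup_I|G|\le c|I|^{-c}L^{1-\theta}\big(\sup_I|P|\big)^\theta .$$

*Proof.* By homogeneity, take $L=1$. It suffices to prove the bound $c|I|^{-c}\delta^\theta$ whenever $\sup|P|\le\delta$ and $0<\delta\le1$.

Let $\rho=\max|G|=|G(t_0)|$, and suppose that $\rho>0$. Take an interval $J\subset I$ containing $t_0$, of length $h\le\rho/2$. Then $|G|\ge\rho/2$ on $J$, and $\lambda=P'/G-F/G$ there. Integration by parts gives

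$$\Big|\int_{t_0}^t\frac{P'}G\Big|\le\frac{4\delta}\rho+\frac{4\delta h}{\rho^2}\le\frac{6\delta}\rho,\qquad t\in J.$$

Also $\|F/G\|_{C^{r,\gamma}(J)}\le c\rho^{-r-2}$. A primitive of $F/G$ is thus within $c\rho^{-r-2}h^{r+1+\gamma}$ of its Taylor polynomial of degree $r+1$. By (4),

$$c_0h^{r+1+\alpha}\le\frac{6\delta}\rho+c\rho^{-r-2}h^{r+1+\gamma}.$$

Choose $h=c_1|I|\rho^{(r+2)/(\gamma-\alpha)}$, with $c_1\le1/2$ so small that the last term is at most half of the left-hand side. Then $\rho h^{r+1+\alpha}\le c\delta$, which gives $\rho\le c|I|^{-c}\delta^\theta$.

To bound $F(t)$, average the equation over an interval of length $h'=|I|\delta^{1/2}$ containing $t$. This gives $|F(t)|\le(h')^\gamma+2\delta/h'+\rho\sup|\lambda|$. ∎

### 3.3 Proof of Proposition 3.1

Write $g=H^\top\partial_\nu v$. The proof has four steps.

**Step 1: reduction to an interpolation inequality.** It suffices to show that, for all $s$ and all $\tau\in(0,1]$,

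$$\|v[s+\tau]\|_2\le e^{c/\tau}\|g\|_{\Gamma,(s,s+\tau)}^{\theta}\|v[s]\|_2^{1-\theta}. \tag{10}$$

Indeed, put $q=1-\theta/2$, $t_j=s+Tq^j$ and $\bar g=\|g\|_{\Gamma,(s,s+T)}$. Applying (10) on $(t_{i+1},t_i)$ for $0\le i<j$ gives

$$\|v[s+T]\|_2\le\exp\Big(\frac{c}{T(1-q)}\sum_{i<j}\Big(\frac{1-\theta}q\Big)^i\Big)\,\bar g^{\,1-(1-\theta)^j}\,\|v[t_j]\|_2^{(1-\theta)^j}.$$

The series converges and $\|v[t_j]\|_2$ is bounded. Letting $j\to\infty$ gives (9).

**Step 2: propagation of smallness.** To prove (10), normalize $\|v[s]\|_2=1$. The case $\|g\|_{\Gamma,(s,s+\tau)}>1$ follows from the energy estimate. We may therefore assume $\|g\|_{\Gamma,(s,s+\tau)}\le\varepsilon$ with $0<\varepsilon\le1$, and prove $\|v[s+\tau]\|_2\le e^{c/\tau}\varepsilon^\theta$.

Let $I=(s+\tau/2,s+\tau)$, and fix a patch $\Gamma'\Subset\Gamma$. Under (H2), take $\Gamma'$ so close to $x_0$ that $KK^\top\ge cI$ on $\Gamma'$ for all $t$.

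Call a function built from $v$ *tame* in a given norm if that norm is at most $c\tau^{-c}$. Call it *small* if its supremum over $\Gamma'\times I$ is at most $c\tau^{-c}\varepsilon^\theta$. In both cases the constants must be independent of $v,s,\tau,\varepsilon$. We use two rules.

* **(R1)** If $g$ is tame in $C^{0,1/4}(\partial\Omega\times I)$, then $g$ is small.
* **(R2)** Suppose that $P$ is small and $P_t=F+\lambda G$. Suppose that, uniformly in $x\in\Gamma'$, $F(x,\cdot)$ is tame in $C^{r,\gamma}(I)$ for some $\gamma\in(\alpha,1]$ and $G(x,\cdot)$ is tame in $C^{r,1}(I)$. Then $F$ and $G$ are small.

Rule (R2) is Lemma 3.4 applied at each $x$. For (R1), let $(x,t)\in\Gamma'\times I$ and $h\le c_1\tau$, with $c_1$ small. Test $g$ against a nonnegative bump of integral one, supported in $\Gamma\times I$ within distance $h$ of $(x,t)$. This gives

$$|g(x,t)|\le c\tau^{-c}h^{1/4}+ch^{-\ell-N}\varepsilon .$$

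Now take $h=c_1\tau\varepsilon^{1/(\ell+N+1)}$.

**Step 3: the case (H1).** The Fourier coefficients of $v$ satisfy $\dot v_k=(M^\top-\mu_kD+\lambda E)v_k$. Let $\kappa$ be the least diagonal entry of $D$. Since $\lambda\in W^{r,\infty}$,

$$|v_k^{(i)}(t)|\le c\mu_k^ie^{-\kappa\mu_k(t-s)}|v_k(s)|,\qquad0\le i\le r+1 .$$

Thus, for $t\in I$, $v[t]$ lies in the domain of every power of the Dirichlet Laplacian, and each $\Delta^jv$ solves (8). By elliptic regularity, each $\Delta^jv$ is tame in $C^{r,1}(I;C^2(\overline\Omega))$.

For a vector polynomial $\beta(z)=\sum_jz^j\beta_j\in\mathbb R[z]^n$, put $Y_\beta=\sum_j\beta_j\cdot\partial_\nu\Delta^jv$. Then

$$\partial_tY_\beta=Y_{(zD+M)\beta}+\lambda Y_{E\beta}. \tag{11}$$

Let $\mathcal S$ be the real vector space of all $\beta$ for which $Y_\beta$ is small. By (R1), $\mathcal S$ contains $\operatorname{Ran}H$. By (11) and (R2), it is invariant under $zD+M$ and under $E$ separately.

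In particular, $\mathcal S$ is invariant under the eigenprojections of $E$, which are polynomials in $E$. Let $\Pi_H$ be the sum of the eigenprojections $\Pi$ with $\Pi H\ne0$, and let $V=\operatorname{Ran}\Pi_H$. Compatibility gives $\operatorname{Ran}H\subset V\subset\mathcal S$. Since $V$ is a coordinate subspace, $DV=V$.

If $z^jV\subset\mathcal S$ and $\xi\in V$, then

$$z^{j+1}D\xi=\Pi_H(zD+M)z^j\xi-z^j\Pi_HM\xi\in\mathcal S .$$

By induction, $z^jV\subset\mathcal S$ for all $j$.

Put $K(z)=\mathsf K(zD+M,H)$. Scalar polynomials commute with $zD+M$ and $E$. Hence $\mathcal S$ contains every polynomial combination of the columns of $K(z)$. Let $\chi(z)=\det\big(K(z)K(z)^\top\big)$. The identity

$$\chi I=K\,K^\top\operatorname{adj}(KK^\top)$$

shows that $\chi(z)\mathbb R^n\subset\mathcal S$. This means that every component of $\partial_\nu\chi(\Delta)v$ is small.

The function $\chi(\Delta)v$ solves (8) on $I$. Lemma 3.3 on $\Gamma'\times I$ therefore gives

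$$\|\chi(\Delta)v[s+\tau]\|_2\le e^{c/\tau}\varepsilon^\theta .$$

By (5), $\chi(-\mu_k)\ne0$ for all $k$. Since $\chi$ is a polynomial and $\mu_k\to\infty$, we have $\inf_k|\chi(-\mu_k)|>0$. This proves (10).

**Step 4: the case (H2).** Fix $\gamma$ with $\max\{\alpha,1/4\}<\gamma<1/2$. Normalize $X(s)=0$, and set $w=e^{-XE}v$. Since $D$ and $E$ commute,

$$w_t=D\Delta w+Qw,\qquad Q=e^{-XE}M^\top e^{XE}.$$

The matrix $Q$ and its spatial derivatives are Lipschitz in $t$.

We use two facts from [21, Chapters II and IV]. For $1<p<\infty$, the solution of the heat equation with zero initial and boundary values and a source in $L^p$ is bounded in $W_p^{2,1}$ by the source. If $2\gamma<1-(N+2)/p$, the spatial gradient of a $W^{2,1}_p$ function is $\gamma$-Hölder in $(x,t)$. We apply the first fact finitely many times after multiplication by time cutoffs, each of which costs a power of $1/\tau$.

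* Bootstrapping from $p=2$ shows that $w$ is tame in $W_p^{2,1}$ for every finite $p$.
* The source $Qw$ takes values in $W^{2,p}\cap W_0^{1,p}$, so $\Delta$ commutes with Duhamel's formula. Thus $w_1=\Delta w$ solves the Dirichlet problem with source $\Delta(Qw)\in L^p$, and is tame in $W_p^{2,1}$.
* Elliptic regularity now gives $w_t\in L^p_tW_x^{2,p}$. Thus $w_2=\partial_tw_1$ solves the Dirichlet problem with source $\partial_t\Delta(Qw)\in L^p$, and is tame in $W_p^{2,1}$.

It follows that

$$Y=\partial_\nu v,\qquad Z=\partial_\nu\Delta v,\qquad R=e^{XE}\partial_\nu w_2$$

are tame in $C^{0,\gamma}(\partial\Omega\times I)$. Since $v=0$ on the boundary, they satisfy

$$Y_t=DZ+M^\top Y+\lambda EY,\qquad Z_t=R+\lambda EZ. \tag{12}$$

In particular, $Y$ and $Z$ are tame in $C^{0,1}(I)$, uniformly in $x$.

Let $\beta(x,t)$ be a smooth bounded vector function with bounded derivatives, and suppose that $\beta\cdot Y$ is small. By (12),

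$$\partial_t(\beta\cdot Y)=F_\beta+\lambda\,E\beta\cdot Y,\qquad F_\beta:=D\beta\cdot Z+(\beta_t+M\beta)\cdot Y .$$

By (R2), $F_\beta$ and $E\beta\cdot Y$ are small. The same argument applied to $E\beta$ shows that $F_{E\beta}$ is small. Using (12) again,

$$\partial_tF_\beta=\widetilde F+\lambda G_\beta,\qquad G_\beta:=ED\beta\cdot Z+E(\beta_t+M\beta)\cdot Y,$$

where $\widetilde F$ is a linear combination of $Y,Z,R$ with smooth coefficients. By (R2), $G_\beta$ is small. Therefore so is

$$F_{E\beta}-G_\beta=(ME-EM)\beta\cdot Y .$$

Smallness of $\beta\cdot Y$ is thus preserved when $\beta$ is multiplied by $E$ or by $ME-EM$. It holds for the columns of $H$ by (R1). Hence $K^\top Y$ is small, and so is $Y$. Lemma 3.3 on $\Gamma'\times I$ gives (10). ∎

## 4 Observer Design and the State Estimation Error

Suppose that $(A^\top,C^\top)$ is admissible on $\Gamma_s$, and let $I=(s,s+T)$ with $T\le1$. Consider the solutions $v$ of (3) without input or disturbances and with $v[s]\in L^2$. By (9), the map $C\partial_\nu v\mapsto v[s+T]$ is well defined and has norm at most $e^{c/T}$. Extend it, as in the proof of Theorem 3.2, to

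$$\mathcal O_I:\mathcal V(\Gamma_s,I)'\to L^2 .$$

The state estimate is $\mathcal O_Iy$. The second main result bounds its error independently of the state.

**Theorem 4.1.** *Let $\lambda$ be rough, and let $(A^\top,C^\top)$ be admissible on $\Gamma_s$. If $u[s]\in L^1$ and $U=0$ on $I$, then*

$$\|u[s+T]-\mathcal O_Iy\|_2\le e^{c/T}\,\mathcal D(s,s+T).$$

*Proof.* Write $u=v+w$, where $v$ is the free solution from $u[s]$ and $w$ is the response to $f$ and $d$.

The identity $\mathcal O_I(C\partial_\nu v)=v[s+T]$ holds for $L^2$ data by construction. By (6) and (7), both sides depend continuously on $u[s]$ as maps from $L^1$ to $L^1$. The identity therefore extends to $L^1$ data.

The error is thus $w[s+T]-\mathcal O_I(C\partial_\nu w+d_m)$. Estimates (6) and (7) give the bound. ∎

## 5 Output Feedback Control and ISS of the Closed-loop System

### 5.1 Observer-based Output Feedback Control

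Fix $T\in(0,1]$, and divide time into cycles $[a,a+T]$ with $a=0,T,2T,\dots$. On each cycle put $I=(a,a+T/2)$ and $I'=(a+T/2,a+T)$, and define

$$U=0\quad\text{on }I,\qquad U=\mathcal K_{I'}\,\mathcal O_I\,y\quad\text{on }I'. \tag{13}$$

This law is linear and uses only past outputs, so the closed-loop solution exists and is unique. The operator $\mathcal K_{I'}$ requires the coefficients of the plant $T/2$ time units in advance. The third main result is the following.

**Theorem 5.1.** *Let $\lambda$ be rough.*

*(i) Suppose that $(A,DB)$ is admissible on $\Gamma_a$ and $(A^\top,C^\top)$ is admissible on $\Gamma_s$. Then, for all $p\in[1,\infty]$, $u_0\in L^p$ and $t\ge0$, the closed loop (3), (13) satisfies*

$$\|u[t]\|_p\le e^{c/T}\Big(\mathbf 1_{\{t<T\}}\|u_0\|_p+\mathcal D\big(\max\{0,t-2T\},t\big)\Big), \tag{14}$$

*with $c$ independent of $p$ and $T$.*

*(ii) Suppose that $A$ is constant and that $B$ and $C^\top$ are compatible. If (5) fails for $(A,B)$ or for $(A^\top,C^\top)$, then no well-posed output feedback, linear or not, makes all disturbance-free solutions vanish after a finite time.*

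Since $\mathbf 1_{\{t<T\}}\le e^{\sigma T}e^{-\sigma t}$ for every $\sigma>0$, estimate (14) gives ISS at every exponential rate with the same controller.

With cycles of decreasing length, the law also handles nonlinear reactions. The iteration is in the spirit of the source term method [22].

**Corollary 5.2.** *Under the assumptions of Theorem 5.1(i), let $d=d_m=0$ and $f=\mathcal N(u)$, where $\mathcal N\in C^2$, $\mathcal N(0)=0$ and $\mathcal N'(0)=0$. Apply (13) on consecutive cycles of lengths $T_j=\frac T3(\frac23)^j$, $j\ge0$. There is $c$ such that, if $\|u_0\|_\infty\le e^{-c/T}$, the solution exists on $[0,T)$, and $u$ and $U$ tend to zero uniformly as $t\to T$.*

### 5.2 ISS Assessment of the Closed-loop System

*Proof of Theorem 5.1.* (i) Consider one cycle. By (6) and (7),

$$\|y\|_{\Gamma_s,I}\le c\big(\|u[a]\|_1+\mathcal D(a,a+T/2)\big).$$

The bounds on $\mathcal O_I$ and $\mathcal K_{I'}$, the embedding $\mathcal V\subset C^2$, and (6) then give

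$$\|u[t]\|_p+\sup_{\Gamma_a}|U[t]|\le e^{c/T}\big(\|u[a]\|_p+\mathcal D(a,t)\big),\qquad a\le t\le a+T. \tag{15}$$

By linearity, $u[a+T]$ is the sum of the closed-loop responses to $u[a]$ and to the disturbances. The first response is zero: the estimate of $u[a+T/2]$ is exact by Theorem 4.1, and Theorem 3.2 applies. The second response is bounded by (15) with $p=\infty$. Hence

$$\|u[a+T]\|_\infty\le e^{c/T}\mathcal D(a,a+T). \tag{16}$$

For $t<T$, (14) follows from (15). For $t\ge T$, combine (15) on the current cycle with (16) on the preceding one.

(ii) If (5) fails for $(A,B)$, apply Theorem 3.2(ii). If it fails for $(A^\top,C^\top)$ at the index $k$, consider the orthogonal complement of the range of $\mathsf K(A^\top-\mu_kD,C^\top)$. It is nonzero, lies in $\ker C$, and is invariant under $A-\mu_kD$ and $E$.

There is therefore a free solution $\zeta(t)\varphi_k$ with zero output and with $\zeta(t)\ne0$ for all $t$. Adding it to a closed-loop solution gives another closed-loop solution. The two cannot both vanish eventually. ∎

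*Proof of Corollary 5.2.* Let $a_j$ be the sup-norm of the state at the start of cycle $j$. Let $L_j=e^{c/T_j}$ be the constant in (15) and (16) for that cycle.

Consider the map sending $w$ to the closed-loop solution on the cycle with $f=\mathcal N(w)$. If $L_j^2a_j$ is small enough, (15) shows that it is a contraction on the ball of radius $2L_ja_j$ in $L^\infty$. For its fixed point, (16) gives $a_{j+1}\le cL_j^3a_j^2$.

Hence there is $c_1$ with the following property. If $a_j\le e^{-c_1/T_j}$, then the solution exists on the cycle, $u$ and $U$ are bounded there by $e^{c_1/T_j}a_j$, and $a_{j+1}\le e^{c_1/T_j}a_j^2$.

Since $2/T_{j+1}=3/T_j$, the inequality $a_j\le e^{-2c_1/T_j}$ passes from $j$ to $j+1$. It holds for $j=0$ if the constant in the statement is $6c_1$. Finally, $\sum_jT_j=T$ and $e^{-c_1/T_j}\to0$. ∎

## 6 Examples

### 6.1 Rough Coefficients

Let $r\ge0$ be an integer, $a\in(0,1)$, and $b\ge2$ an even integer. Consider

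$$\lambda(t)=\lambda_0(t)+\sum_{j\ge0}\xi_j\,b^{-j(r+a)}\cos(b^jt). \tag{17}$$

**Proposition 6.1.**

*(i) Suppose that $\lambda_0\in W^{r+1,\infty}(\mathbb R)$, that $\xi_j=\xi\ne0$ for all $j$, and that $b^{1-a}>1+(\pi/2)^{r+2}$. Then $\lambda$ is $(r,a)$-rough on $\mathbb R$.*

*(ii) Let $\lambda_0\in W^{r,\infty}(\mathbb R)$ be arbitrary, let $\alpha\in(a,1)$, and let the $\xi_j$ be independent and uniform on $[-1,1]$. Almost surely, $\lambda$ is $(r,\alpha)$-rough on every bounded interval, and on $\mathbb R$ if $\lambda_0$ is $2\pi$-periodic.*

*Proof.* It suffices to check (4) on short intervals, since $c_0$ can then be decreased. Let $\delta_h$ be the forward difference with step $h$. It satisfies

$$|\delta_h^{r+2}X(t)|\le2^{r+2}\sup_{[t,t+(r+2)h]}|X-q|$$

for every polynomial $q$ of degree at most $r+1$.

Put $h_j=\pi b^{-j}$. Every closed interval of length $(r+3)h_j$ contains an interval $[t,t+(r+2)h_j]$ with $|\sin(b^jt)|=1$. Since $b$ is even, $\delta_{h_j}$ annihilates the terms of index greater than $j$. At such a point $t$,

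$$b^{j(r+1+a)}\delta_{h_j}^{r+2}X(t)=\pm2^{r+2}\xi_j+R_j(t), \tag{18}$$

where $R_j$ depends only on $\lambda_0,\xi_0,\dots,\xi_{j-1}$.

(i) We have

$$|R_j|\le\frac{|\xi|\pi^{r+2}}{b^{1-a}-1}+O(b^{-j(1-a)}).$$

Thus (18) is bounded away from zero for large $j$, which gives (4).

(ii) Choose an integer $k$ with $k(\alpha-a)\ge2$. Cover a bounded interval by $O(b^j)$ consecutive intervals of length $(r+3)h_j$. In each of them, select one quantity (18) at each of the levels $j,\dots,j+k-1$.

By successive conditioning, the probability that all $k$ quantities have modulus at most $b^{-j(\alpha-a)}$ is at most $b^{-jk(\alpha-a)}\le b^{-2j}$. By a union bound and the Borel–Cantelli lemma, almost surely this happens in none of the intervals once $j$ is large. On each of them, $\sup|X-q|\ge cb^{-j(r+1+\alpha)}$, which gives (4). In the periodic case one bounded interval suffices. ∎

The law of the random series has compact support in $C^r$, and the $(r,\alpha)$-rough functions form an $F_\sigma$ set. Part (ii) therefore says that they are prevalent in the sense of [23], both in $C^r$ of a compact interval and among $2\pi$-periodic $C^r$ functions. The use of Weierstrass series to prove prevalence goes back to Hunt [24].

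By part (i), for any bounded Lipschitz $\lambda_0$ and any $\xi\ne0$, the coefficient

$$\lambda(t)=\lambda_0(t)+\xi\sum_{j\ge0}2^{-j}\cos(8^jt) \tag{19}$$

is $(0,1/3)$-rough. It can be used with both (H1) and (H2).

### 6.2 Coupled Systems

**Removal of the minimal time.** Consider

$$u^1_t=\kappa\Delta u^1+\lambda(t)u^1,\qquad u^2_t=\Delta u^2+u^1,$$

with the boundary input acting on $u^1$ only. First take $\lambda=0$, $\kappa\ne1$, and an interval controlled at one end. The system is then not approximately controllable if $\sqrt\kappa$ is rational. For suitable irrational $\sqrt\kappa$, its minimal null control time is positive or infinite [8].

However, (1) holds for every $\kappa>0$. With (19), however small $\xi\ne0$ is, the system is null controllable in every time, on every smooth bounded domain and from every patch.

This example also shows that neither roughness nor compatibility can be omitted from the constant-coupling case of Theorem 3.2(i). For compatibility, note that with $E=I$ the coefficient $\lambda$ is removed by a scalar factor.

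**A chain reached through one species.** Let $A$ be constant and tridiagonal, with nonzero entries next to the diagonal. Let $B=C^\top=(1,0,\dots,0)^\top$ and $E=BB^\top$. Both Kalman matrices are triangular and invertible for every $\mu_k$ and every $D$. Theorem 5.1 therefore stabilizes any number of equations by actuating and measuring the first one only.

**Couplings that vary in space and time.** Let $E$ have distinct diagonal entries, and let $\lambda$ be as in (19). The $E$-invariant subspaces are the coordinate subspaces, and $AE-EA$ has the same nonzero off-diagonal positions as $A$.

Draw an edge $j\to i$ when $\inf_t|A_{ij}(x_0,t)|>0$. If every index can be reached from a nonzero row of $B$, then $(A,DB)$ satisfies (H2); uniformity in $t$ follows by compactness. In particular, for $B=(1,\dots,1)^\top$, one common boundary input controls all $n$ equations, whatever the smooth coupling $A(x,t)$.

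## 7 Conclusion

A rough reaction coefficient in the actuated equations makes the Kalman condition for distributed controls exact for boundary controls as well, without restriction on dimension, geometry, diffusivities or control time. Under the dual condition, the same inequality gives an observer, and hence an output feedback with finite settling time and ISS in every $L^p$-norm. For couplings depending on space and time, we obtained a sufficient condition only.

Unlike the controller of [1], the one constructed here is defined by duality rather than by explicit kernels, and it needs a preview of the coefficients. We treated Dirichlet conditions with a flux measurement, and not the Robin configuration of [1]. The argument gives no information when $\lambda$ is constant or analytic. It would be interesting to know whether a single sinusoid can replace (19) in dimensions $N\ge2$.

## References

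[1] Y. Bi, J. Zheng, G. Zhu. Input-to-state stabilization of 1-D parabolic PDEs under output feedback control. arXiv:2406.11264, 2024.

[2] Q. Chen, J. Zheng, G. Zhu. Exponential stabilization and continuous dependence of solutions on initial data in different norms for space-time-varying linear parabolic PDEs. arXiv:2207.00914, 2022.

[3] Y. Bi, J. Zheng, G. Zhu, J. Zhang. Input-to-state stabilization of a coupled ODE-PDE system with time-varying coefficients via composite boundary control. arXiv:2609.06599, 2026.

[4] F. Ammar-Khodja, A. Benabdallah, C. Dupaix, M. González-Burgos. A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems. *J. Evol. Equ.* 9, 2009.

[5] K. Agbo Bidi, T. Liard, P. Lissy. A Silverman-Meadows-type criterion for the null controllability of time-dependent coupled heat equations with non-diagonalizable diffusion matrices. arXiv:2611.12336, 2026.

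[6] E. Fernández-Cara, M. González-Burgos, L. de Teresa. Boundary controllability of parabolic coupled equations. *J. Funct. Anal.* 259, 2010.

[7] F. Ammar-Khodja, A. Benabdallah, M. González-Burgos, L. de Teresa. The Kalman condition for the boundary controllability of coupled parabolic systems. Bounds on biorthogonal families to complex matrix exponentials. *J. Math. Pures Appl.* 96, 2011.

[8] F. Ammar-Khodja, A. Benabdallah, M. González-Burgos, L. de Teresa. Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences. *J. Funct. Anal.* 267, 2014.

[9] A. Benabdallah, F. Boyer, M. González-Burgos, G. Olive. Sharp estimates of the one-dimensional boundary control cost for parabolic systems and application to the $N$-dimensional boundary null controllability in cylindrical domains. *SIAM J. Control Optim.* 52, 2014.

[10] F. Alabau-Boussouira, M. Léautaud. Indirect controllability of locally coupled wave-type systems and applications. *J. Math. Pures Appl.* 99, 2013.

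[11] H. Lhachemi, C. Prieur, E. Trélat. Boundary output feedback stabilization of a cascade of $N$ heat equations. arXiv:2506.10500, 2025.

[12] H. Lhachemi, C. Prieur, E. Trélat. Null-controllable data for cascade heat equations: almost sharp spectral spaces and modal critical times. arXiv:2610.14134, 2026.

[13] E. Zuazua. Switching control. *J. Eur. Math. Soc.* 13, 2011.

[14] J. Norris. Simplified Malliavin calculus. *Séminaire de Probabilités XX*, Springer, 1986.

[15] M. Hairer, N. S. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.* 41, 2013.

[16] S. Kuksin, V. Nersesyan, A. Shirikyan. Exponential mixing for a class of dissipative PDEs with bounded degenerate noise. *Geom. Funct. Anal.* 30, 2020.

[17] A. V. Fursikov, O. Yu. Imanuvilov. *Controllability of Evolution Equations*. Seoul National University, 1996.

[18] E. Fernández-Cara, E. Zuazua. The cost of approximate controllability for heat equations: the linear case. *Adv. Differential Equations* 5, 2000.

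[19] L. Miller. A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups. *Discrete Contin. Dyn. Syst. Ser. B* 14, 2010.

[20] K. D. Phung, G. Wang. An observability estimate for parabolic equations from a measurable set in time and its applications. *J. Eur. Math. Soc.* 15, 2013.

[21] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

[22] Y. Liu, T. Takahashi, M. Tucsnak. Single input controllability of a simplified fluid-structure interaction model. *ESAIM Control Optim. Calc. Var.* 19, 2013.

[23] B. R. Hunt, T. Sauer, J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

[24] B. R. Hunt. The prevalence of continuous nowhere differentiable functions. *Proc. Amer. Math. Soc.* 122, 1994.
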